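\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pset}{\mathcal{P}_{\rho}}
\newcommand{\pbar}{\overline{p}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\conv}{conv}

\title{\Large A short proof of the moment formulation for probabilistic $\D$-stability analysis of uncertain polynomial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Foreword}
This note gives a simpler proof of the main result, Theorem~3, of the report \cite{PB} by Piga and Benavoli. Results of \cite{PB} are numbered as in its arXiv version, and none of them is used in the proofs.

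\section*{Abstract}
Let a matrix depend polynomially on a random parameter, of which only a compact support set and finitely many moments are known. Piga and Benavoli showed that the largest probability of having an eigenvalue in a given nonempty closed semialgebraic region is the value of a linear program over joint distributions of parameter, eigenvector and eigenvalue. We deduce this theorem in a few lines from the classical fact that a convex subset of $\R^n$ contains the mean of every integrable random vector with values in it. The short proof of that fact is included. The argument needs no conditional distributions, no measurable choice of eigenpairs and no duality. It also applies to continuous data and to any nonempty closed region.

\section{Introduction}

\subsection{Motivations}
Take the matrix
\begin{equation}\label{eq:ex}
A(\rho)=\begin{bmatrix}\rho_1-1&\rho_2\\ \rho_2&-\rho_1-1\end{bmatrix},\qquad \|\rho\|\le 1 .
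\end{equation}
Its eigenvalues are $-1\pm\|\rho\|$, so Hurwitz stability fails exactly on the unit circle. Suppose that $\rho$ is random, with $\E[\rho]=0$ and $\E\|\rho\|^2=1/4$. How likely can instability be?

For a general matrix the unstable parameters have no convenient description. The idea of \cite{PB} is to attach a vector $x$ to each $\rho$: a unit eigenvector of an unstable eigenvalue if there is one, and zero otherwise. The probability of instability then becomes the polynomial moment $\E\|x\|^2$.

The delicate step is to turn this prescription into a joint distribution. Already in \eqref{eq:ex}, $x$ has to be chosen for a continuum of parameters. In general, eigenvalues also collide and eigenspaces change dimension. However, the optimization problem sees a distribution only through finitely many expectations. It is enough to reproduce these numbers, and that is a question of convexity in a Euclidean space.

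\subsection{Contribution}
We prove \cite[Theorem~3]{PB} at full strength, as Theorem~\ref{th:main} below. The assumptions are a compact uncertainty set, a continuous matrix, finitely many continuous moment functions and a nonempty closed instability region. The proof has two ingredients:
\begin{enumerate}
\item for fixed $\rho$, the largest admissible $\|x\|^2$ is the indicator of instability (Lemma~\ref{lem:point});
\item the mean of an integrable random vector in $\R^n$ is a finite convex combination of its values (Lemma~\ref{lem:mean}).
\end{enumerate}
Integrating the first statement gives one inequality. For the other, the convex combination in the second statement is itself the required joint distribution.

\subsection{Related works}
The formulation and the pointwise observation in Lemma~\ref{lem:point} are due to Piga and Benavoli. Their proof, the only earlier proof of this theorem that we know, conditions the joint distribution on the parameter and the eigenvalue $\lambda$. It describes the supports of the conditional distributions, splits the objective according to whether $A(\rho)-\lambda I$ is singular, and places conditional point masses at unit eigenvectors. The measurable dependence of the eigenvalue and eigenvector on $\rho$ is left implicit.

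General tools can supply this step. Lasserre \cite[Theorem~2.2]{Las10} builds a joint distribution with a prescribed marginal by a measurable selection theorem. Magron, Henrion and Lasserre \cite[Lemma~4.1]{MHL} lift measures through polynomial maps by an infinite-dimensional Farkas lemma and a weak-star closedness argument. Both constructions preserve the whole marginal, which is more than the theorem requires.

Lemma~\ref{lem:mean} is classical, and so is its proof by induction; see Richter \cite{Ri}, Rubin and Wesler \cite{RW}, Ferguson \cite{Fe}, and Bayer and Teichmann \cite{BT}. Studying a moment problem through the convex hull of its constraint and objective values is Kemperman's geometric approach \cite{Ke}. Reductions to finitely many atoms are now standard \cite{KSW,HKW}. What this note adds is the observation that, applied to the indicator of instability, these ideas replace the whole lifting construction.

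\subsection{Paper organization}
Sections~\ref{sec:not} and~\ref{sec:set} fix the notation and the problem. Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:sdp} and the appendix are a supplement on the semidefinite relaxations of \cite{PB}, on which the main proof does not depend. The matrix \eqref{eq:ex} serves as a running example.

\section{Notation}\label{sec:not}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. We write $\Lambda(A)$ for the spectrum of $A$, $\ind_U$ for the indicator of a set $U$, and $\delta_z$ for the unit mass at $z$. The convex hull $\conv S$ consists of the \emph{finite} convex combinations of points of $S$; no closure is taken. Measures on Euclidean spaces are Borel, and $\sup\emptyset=-\infty$.

\section{Problem setting}\label{sec:set}

\subsection{Uncertainty description}
Let $\Delta\subset\R^{n_\rho}$ be nonempty and compact. Let $A:\Delta\to\R^{n_a\times n_a}$ and $f=(f_1,\dots,f_{n_f}):\Delta\to\R^{n_f}$ be continuous, and let $\mu\in\R^{n_f}$, with $f_1=1$ and $\mu_1=1$. The admissible distributions of $\rho$ form the set
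\[
\Pset=\Big\{P \text{ probability measure on }\Delta:\ \int f\,dP=\mu\Big\}.
\]

\subsection{Probabilistic $\D$-stability analysis}
Let $\D\subset\mathbb{C}$ be a stability region whose complement $\D^c$ is closed and nonempty.\footnote{Nonemptiness is tacit in \cite{PB} and cannot be dropped. If $\D^c=\emptyset$, instability has probability $0$, whereas \eqref{eq:lp} has no feasible point.} The setting of \cite{PB} is the special case in which $A$ and $f$ are polynomial and $\Delta$ and $\D^c$ are defined by polynomial inequalities.

The set of unstable parameters,
\[
U=\{\rho\in\Delta:\ \Lambda(A(\rho))\not\subseteq\D\},
\]
is closed, and hence Borel. Indeed, let $\rho_k\to\rho$ and $\lambda_k\in\Lambda(A(\rho_k))\cap\D^c$. Since $|\lambda_k|\le\|A(\rho_k)\|$, the $\lambda_k$ have a limit point $\lambda\in\D^c$, and $\det(A(\rho)-\lambda I)=0$ by continuity.

\begin{problem}[Worst-case probability of instability]
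Determine $\pbar=\sup_{P\in\Pset}P(U)$.
\end{problem}

\begin{example}\label{ex:1}
For \eqref{eq:ex}, $\Delta$ is the unit disk, $\D^c$ is the closed right half-plane and $U$ is the unit circle. The moment data are $f=(1,\rho_1,\rho_2,\|\rho\|^2)$ and $\mu=(1,0,0,1/4)$. Every $P\in\Pset$ satisfies $P(U)\le\E\|\rho\|^2=1/4$. Equality holds if $P$ puts mass $3/4$ at the origin and spreads the rest uniformly on $U$. Thus $\pbar=1/4$.
\end{example}

\section{A moment problem for $\D$-stability analysis}\label{sec:main}
Following \cite{PB}, consider the closed set
\[
Z=\big\{(\rho,x,\lambda)\in\Delta\times\mathbb{C}^{n_a}\times\D^c:\ A(\rho)x=\lambda x,\ \|x\|^2\le1\big\}.
\]

\subsection{Checking deterministic $\D$-stability}

\begin{lemma}\label{lem:point}
For every fixed $\rho\in\Delta$,
\[
\max\{\|x\|^2:\ (\rho,x,\lambda)\in Z\}=\ind_U(\rho).
\]
\end{lemma}
\begin{proof}
If $\rho\in U$, the value $1$ is attained by an eigenvalue in $\D^c$ and a unit eigenvector. If $\rho\notin U$, the admissible pairs $(x,\lambda)$ are exactly $(0,\lambda)$ with $\lambda\in\D^c\neq\emptyset$.
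\end{proof}

Maximizing over $\rho$ as well gives the robust test of \cite[Theorem~2]{PB}: the maximum of $\|x\|^2$ on $Z$ is $0$ if $U$ is empty, and $1$ otherwise.

\subsection{Checking probabilistic $\D$-stability}

\begin{lemma}[Classical]\label{lem:mean}
Let $C\subseteq\R^n$ be convex, not necessarily closed. If an integrable random vector $Y$ takes all its values in $C$, then $\E[Y]\in C$.
\end{lemma}
\begin{proof}
Translate so that $\E[Y]=0$, and use induction on $n$, the case $n=0$ being trivial. Suppose that $0\notin C$. By separation,\footnote{For completeness: given a nonempty finite $F\subseteq C$, the point $a$ of least norm in $\conv F$ is nonzero and satisfies $a^\top c\ge\|a\|^2$ for $c\in F$. So any finitely many of the compact sets $\{v:\|v\|=1,\ v^\top c\ge0\}$, $c\in C$, have a common point. Hence all of them do.} there is $v\ne0$ with $v^\top c\ge0$ for all $c\in C$. The variable $v^\top Y$ is nonnegative and has mean zero, so it vanishes almost surely. After a null set is discarded, $Y$ takes its values in $C\cap v^\perp$, a convex subset of a space of dimension $n-1$. By induction $0\in C\cap v^\perp$, a contradiction.
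\end{proof}

The four constraints in \cite[Theorem~3]{PB} say that the joint distribution has total mass one, is carried by $\Delta\times\{\|x\|^2\le1\}\times\D^c$, has the prescribed moments, and is carried by $\{A(\rho)x=\lambda x\}$. The program considered there is therefore exactly \eqref{eq:lp}.

\begin{theorem}[Moment formulation of Piga and Benavoli]\label{th:main}
Let $\Delta$ be compact, $A$ and $f_1,\dots,f_{n_f}$ continuous, and $\D^c$ closed and nonempty. Then
\begin{equation}\label{eq:lp}
\pbar=\sup\Big\{\int\|x\|^2\,dQ:\ Q\text{ probability measure on }Z,\ \int f(\rho)\,dQ=\mu\Big\}.
\end{equation}
The supremum is unchanged if $Q$ is required to have finite support.
\end{theorem}
\begin{proof}
Let $Q$ be feasible. Its $\rho$-marginal $P$ belongs to $\Pset$, and $\|x\|^2\le\ind_U(\rho)$ on $Z$ by Lemma~\ref{lem:point}. Hence $\int\|x\|^2\,dQ\le P(U)\le\pbar$.

Conversely, let $P\in\Pset$, and put
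\begin{equation}\label{eq:C}
\Phi(\rho,x,\lambda)=\big(f(\rho),\|x\|^2\big),\qquad C=\conv\Phi(Z)\subset\R^{n_f+1}.
\end{equation}
By Lemma~\ref{lem:point}, the bounded Borel map $Y(\rho)=(f(\rho),\ind_U(\rho))$ takes its values in $\Phi(Z)$. By Lemma~\ref{lem:mean}, its mean under $P$ lies in $C$. That is,
\[
\big(\mu,P(U)\big)=\sum_{k=1}^N w_k\Phi(z_k)
\]
for some $z_1,\dots,z_N\in Z$ and weights $w_k\ge0$ of sum one. This equation says that $Q=\sum_k w_k\delta_{z_k}$ is feasible and has objective value $P(U)$. Taking the supremum over $P$ completes the proof.
\end{proof}

No measurability question arises for the eigenpairs. They serve only to show, for one $\rho$ at a time, that $Y(\rho)\in\Phi(Z)$. The map that is integrated is $Y$, which does not depend on their choice.

\begin{remark}
Both halves of the proof preserve the vector of moments. The condition that this vector equals $\mu$ may therefore be replaced, in $\Pset$ and in \eqref{eq:lp}, by the condition that it lies in any given subset of $\R^{n_f}$. This covers the moment inequalities, such as variance bounds, that are also used in \cite{PB}.
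\end{remark}

\begin{example}
Let $e_1,e_2$ be the standard basis of $\R^2$, so that $A(e_1)e_1=A(-e_1)e_2=0$ in \eqref{eq:ex}. The worst-case distribution in Example~\ref{ex:1} involves a whole circle of unstable parameters. Its moments and its probability of instability are reproduced by three atoms in the variables $(\rho,x,\lambda)$:
\[
Q=\tfrac34\,\delta_{(0,0,0)}+\tfrac18\,\delta_{(e_1,e_1,0)}+\tfrac18\,\delta_{(-e_1,e_2,0)},\qquad \int\|x\|^2\,dQ=\tfrac14 .
\]
\end{example}

\section{SDP relaxations of the moment problem}\label{sec:sdp}
Assume now that the data are polynomial, as in \cite{PB}. Regard $z=(\rho,x,\lambda)$ as a real vector, write $Z=\{z: q_j(z)\ge0,\ j=1,\dots,n_q\}$, and set $q_0=1$ and $h(z)=\|x\|^2$. Let $\tau$ be an integer such that $h$, the $f_i$ and the $q_j$ have degree at most $2\tau$. The semidefinite programming (SDP) relaxation of order $\tau$ used in \cite{PB}, an instance of Lasserre's hierarchy \cite{Las01}, is
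\begin{equation}\label{eq:sdp}
\pbar^{\,\tau}=\sup\big\{L(h):\ L(f_i)=\mu_i\text{ for all }i,\ \ L(q_jg^2)\ge0\text{ whenever }\deg(q_jg^2)\le2\tau\big\}.
\end{equation}
Here $L$ is a linear functional on the real polynomials of degree at most $2\tau$, $g$ is a real polynomial, and $0\le j\le n_q$.

Integration against a finitely supported measure that is feasible in \eqref{eq:lp} gives a feasible $L$. Hence $\pbar^{\,\tau}\ge\pbar$ by Theorem~\ref{th:main}. The appendix uses the set $C$ to show that these bounds converge to $\pbar$ when $\Pset\ne\emptyset$ and Putinar's hypothesis holds.

\section{Conclusions}
Under finitely many moment constraints, the formulation of Piga and Benavoli follows by averaging the inclusion $(f(\rho),\ind_U(\rho))\in\Phi(Z)$. The resulting joint distribution keeps the moments and the probability of instability, but in general not the distribution of $\rho$. Giving up that marginal is what removes conditioning and measurable selection from the proof.

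\appendix
\section*{Appendix: Convergence of the relaxations}
We recover \cite[Theorem~5]{PB} without its assumption that $\mu$ is an interior moment vector, and without forming a dual program. Convergence without that assumption is known for generalized moment problems; see \cite{Las08,Ta}. Like the proof in \cite{PB}, this supplement relies on the following published result.

\medskip\noindent
\textbf{Putinar's theorem \cite{Pu}.} \emph{Let $\mathcal M$ be the set of polynomials $\sum_{j=0}^{n_q}\sigma_jq_j$ in which each $\sigma_j$ is a sum of squares. If $\{z:u(z)\ge0\}$ is compact for some $u\in\mathcal M$, then $\mathcal M$ contains every polynomial that is strictly positive on $Z$.}

\begin{theorem}
In the polynomial setting of Section~\ref{sec:sdp}, suppose that $\Pset\ne\emptyset$ and that the hypothesis of Putinar's theorem holds. Then $\pbar^{\,\tau}\to\pbar$ as $\tau\to\infty$.
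\end{theorem}
\begin{proof}
The closed set $Z\subseteq\{u\ge0\}$ is compact. So is the set $C$ of \eqref{eq:C}, being the convex hull of a compact subset of $\R^{n_f+1}$. By Theorem~\ref{th:main} for finitely supported measures, $\pbar=\max\{t:(\mu,t)\in C\}$.

Fix $\varepsilon>0$. By strict separation, some affine function $\ell$ is positive on $C$ and negative at $(\mu,\pbar+\varepsilon)$. Since $\ell(\mu,\pbar)>0$, the function $t\mapsto\ell(\mu,t)$ is decreasing. The polynomial $\ell\circ\Phi$ is positive on $Z$, so it belongs to $\mathcal M$. For all large $\tau$, every $L$ feasible in \eqref{eq:sdp} therefore satisfies
\[
0\le L(\ell\circ\Phi)=\ell\big(\mu,L(h)\big),
\]
where $L(1)=\mu_1=1$ was used. Thus $L(h)<\pbar+\varepsilon$, and $\pbar\le\pbar^{\,\tau}\le\pbar+\varepsilon$.
\end{proof}

Since $Z$ contains $\Delta\times\{0\}\times\D^c$, Putinar's hypothesis forces $\D^c$ to be bounded. To arrange this, intersect $\D^c$ with a disk $\{|\lambda|^2\le R^2\}$ that meets it, where $R\ge\max_{\rho\in\Delta}\|A(\rho)\|$. This changes neither $U$ nor $\pbar$. The hypothesis then holds once a redundant ball constraint on $z$ is added to the $q_j$.

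\end{document}
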